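# Typical Runs of SGD on the Linear Bigram Model: Optimal Step Counts and Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian, Drusvyatskiy and Wang computed the expected risk of averaged, constant-step SGD on the linear bigram model. Under Zipf's law, that method needs about $m$ steps to train the $m$ most frequent tokens. We determine how far deterministic nonnegative step-size schedules can improve this at a fixed batch size $b$, without momentum. When $m$ and $b$ are powers of the vocabulary size $V$, the optimal number of steps is, up to factors $V^{o(1)}$,

$$\frac m{\sqrt b}+\sqrt m\quad\text{in expectation},\qquad\qquad \frac mb+\min\{(mb)^{1/4},\sqrt m\}\quad\text{in probability}.$$

The lower bounds cover the last iterate, the Polyak average and tail averages. At sample budget $N=m^{1+o(1)}$, the critical batch size is therefore $N^{o(1)}$ in expectation but $N^{3/5+o(1)}$ in probability. In the second case, polynomially larger batches need polynomially *more* steps. The gap arises because token counts are integers, so one step can erase the accumulated error of a row exactly. If the batch size may decay, the same effect trains the whole vocabulary in polylogarithmically many steps with high probability. Our fast schedules assume exact arithmetic and pass through very large iterates.

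## 1. Introduction

The critical batch size (CBS) measures how much serial training time can be traded for data parallelism [2]. For embedding layers, this trade is limited by the imbalance of token frequencies. A learning rate that is stable for the most common token barely moves the rare ones. The linear bigram model of Kunstner and Bach [3] isolates this conflict.

Bian, Drusvyatskiy and Wang [1] solved the model for mini-batch SGD with a constant step size and Polyak averaging. Under Zipf's law, their active vocabulary after $T$ steps has about $T$ tokens, so the critical time is $V$. Their CBS is polylogarithmic as long as the sample budget is at most $V$ times a polylogarithm. We ask which of these limits belong to the constant step size and which belong to SGD itself.

Related analyses also study the expected risk. Colomban, Bach and Schaipp [4] treat stable decaying schedules for one-hot features. Everett and Paquette [5] show in a vocabulary model that momentum gains the square root of the frequency ratio; see [6, 7] for other regression models. For $m$ Zipfian tokens, this corresponds to about $m^{1/2}$ steps and a CBS of about $m^{1/2}$. With exact gradients, the conjugate gradient rate of Velikanov and Yarotsky [8] corresponds to $m^{1/3}$ steps.

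Rare runs can dominate an expectation, as is known for heavy-tailed SGD [9] and for random step sizes [10]. The bigram model has a specific source of such behavior. A step with learning rate $\eta$ multiplies the error of a row by $1-\eta n/b$, where $n$ counts that token in the batch. Since $n$ is an integer, the factor can vanish with substantial probability even when its second moment is large. The second-moment recursion of [1] does not detect this event.

We obtain three results for SGD without momentum, in exact arithmetic. The first two concern Zipf's law, a fixed polynomial batch size and the deterministic schedules of Definition 2. They are sharp up to factors $V^{o(1)}$.

1. **Optimal step count in probability** (Theorem 3). We prove matching upper and lower bounds at each batch size. The count falls to $m^{2/5}$ at $b=m^{3/5}$ and then rises to $m^{1/2}$. Its minimum is below the square-root count of momentum.
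2. **Optimal step count in expectation** (Theorem 4, Corollary 5). For the expected risk, no schedule makes the CBS polynomial at these budgets. Thus the CBS of [1] has the optimal exponent in expectation, whereas the optimal exponent in probability is $3/5$.
3. **Decaying batch sizes** (Theorem 6). For every token distribution, exponential batch decay with a proportional learning rate reaches excess risk $\epsilon$ with probability $0.9$ in $O(\epsilon^{-1}\log V\log(V/\epsilon))$ steps.

The proofs adapt several existing ideas. Products that vanish on integer counts, and geometrically shrinking random samples, come from probabilistic polynomials for the OR function [11, 12, 13]. Our accelerated block is a variant of Chebyshev step sizes [14]; running these in decreasing order to control noise also appears in [15]. The lower bound starts from the integral behind the $\cos\pi\rho$ theorem for entire functions [16].

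## 2. Model and SGD Dynamics

Samples $(x,y)$ are independent pairs of one-hot vectors in $\mathbb R^V$. The input is token $i$ with probability $\pi_i$, and its label then has distribution $q_i$. For the loss $\frac12\mathbb E\|W^\top x-y\|^2$, the excess risk and the relative risk are

$$\mathcal E(W)=\frac12\sum_{i=1}^V\pi_i\|W_i-q_i\|^2,\qquad r(W)=\frac{\mathcal E(W)}{\mathcal E(0)},$$

where $W_i$ is row $i$. Except in Theorem 6, we use the Zipf case of the assumption in [1].

**Assumption 1 (Zipf marginals and conditionals)** *We have $\pi_i=1/(zi)$ with $z=\sum_{i\le V}1/i$, and each $q_i$ is a permutation of $(\pi_1,\dots,\pi_V)$.*

Then $z\sim\log V$, and $\nu:=\|q_i\|^2\asymp(\log V)^{-2}$ does not depend on $i$.

SGD starts at $W_0=0$. Step $t$ uses learning rate $\eta_t$ and the mean gradient of $b$ fresh samples. Write $\gamma_t=\eta_t/b$, and let $n_{i,t}$ be the number of inputs in batch $t$ equal to token $i$. The row error $\Delta_{t,i}=W_{t,i}-q_i$ satisfies

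$$\Delta_{t,i}=(1-\gamma_tn_{i,t})\Delta_{t-1,i}+\gamma_t\sum_{j=1}^{n_{i,t}}(y_j-q_i),\tag{1}$$

where the $y_j$ are the labels of those inputs. The count $n_{i,t}$ is binomial with mean $\mu_i=b\pi_i=B/i$, where $B:=b/z$. As in [1],

$$\mathbb E\big[\|\Delta_{t,i}\|^2\mid W_{t-1}\big]=\Big((1-\eta_t\pi_i)^2+\frac{\eta_t^2}b\pi_i(1-\pi_i)\Big)\|\Delta_{t-1,i}\|^2+\frac{\eta_t^2}b\pi_i(1-\|q_i\|^2).\tag{2}$$

We call $1/\gamma_t$ the *root* of step $t$. If $n_{i,t}$ equals the root, row $i$ is *reset*: whatever its previous value, it becomes the mean of $n_{i,t}$ fresh labels.

**Definition 2 (Schedule)** *A schedule of length $T\ge1$ consists of deterministic learning rates $\eta_1,\dots,\eta_T\ge0$ and deterministic weights $w_0,\dots,w_T\ge0$ with $\sum_tw_t=1$ and $w_T\ge1/(T+1)$. Its output is $\hat W=\sum_tw_tW_t$.*

This includes the last iterate, the Polyak average and all tail averages. A schedule may depend on $V$, $b$ and the data distribution. We impose no stability condition.

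## 3. Main Results

Fix $\theta\in(0,1]$ and $\beta\ge0$. Let $V\to\infty$ with $m=V^\theta$ and $b=V^{\beta+o(1)}$. Fitting the first $m$ rows and leaving the others at zero gives relative risk $1-\theta+o(1)$, which is our target. The case $\theta=1$ asks for vanishing relative risk. The notation $\tilde O$ hides powers of $\log V$.

**Theorem 3 (Optimal step count in probability)** *Under Assumption 1, let*

$$T_{\rm prob}(m,b)=\frac mb+\min\{(mb)^{1/4},\,m^{1/2}\}.$$

*(a) There are schedules of length $\tilde O(T_{\rm prob})$ whose last iterate satisfies $r(W_T)\to1-\theta$ in probability.*

*(b) For every $\kappa>0$, all schedules of length at most $V^{-\kappa}T_{\rm prob}$ satisfy $\mathbb P\big(r(\hat W)\ge1-\theta+\kappa/2\big)\to1$.*

**Theorem 4 (Optimal step count in expectation)** *Under Assumption 1, let*

$$T_{\rm exp}(m,b)=\frac m{\sqrt b}+\sqrt m.$$

*(a) There are schedules of length $\tilde O(T_{\rm exp})$ with $\mathbb E\,r(W_T)\le1-\theta+o(1)$.*

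*(b) For every $\kappa>0$ and all large $V$, all schedules of length at most $V^{-\kappa}T_{\rm exp}$ satisfy $\mathbb E\,r(\hat W)\ge1-\theta+\kappa/2$.*

Under either criterion, the least sample budget $N=bT$ that reaches the target is $m^{1+o(1)}$. We call a batch size *efficient* if it reaches the target with such a budget, and take the CBS to be the largest efficient one. This definition compares exponents, so it is coarser than the constant-overhead definition in [1].

**Corollary 5 (Critical batch size)** *In the setting above, $b=V^{\beta+o(1)}$ is efficient in probability if and only if $\beta\le3\theta/5$. It is efficient in expectation if and only if $\beta=0$. Hence the CBS is $N^{3/5+o(1)}$ in probability and $N^{o(1)}$ in expectation.*

For example, batch size $V^{3/5}$ trains the whole vocabulary in $\tilde O(V^{2/5})$ steps with probability tending to one. Batch sizes $V$ and $V^{100}$ both need $V^{1/2-o(1)}$ steps, however the schedule is tuned.

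The exponent $3/5$ has a short informal explanation. Among rows with mean count of order $k$, a step with root $k$ resets a fraction of about $1/k+\sqrt k/B$ (Lemma 9). So $T$ steps can reset the rows with mean count below $T$ or above $B^2/T^2$. These two ranges cover all rows once $T\ge B^{2/3}$, and together with $bT\approx m$ this gives $b\approx m^{3/5}$. Larger batches leave a band of rows that must be controlled without resets.

The polynomial lower bound of Theorem 3 depends on the batch size being fixed.

**Theorem 6 (Exponential batch decay)** *Let the $\pi_i$ and $q_i$ be arbitrary. Fix an integer $k\ge6$ and $\delta\in(0,1)$, and set $S=8k\log(eV/\delta)$. Run $T$ steps with*

$$b_t=\lfloor e^{(T-t)/S}\rfloor,\qquad \eta_t=b_t/k,$$

*and let $N=\sum_tb_t$. Then $T\le1+S\log(2N)$, and there is an event $\Omega$ of probability at least $1-\delta$ such that*

$$\mathbb E\big[\mathcal E(W_T)\mathbf 1_\Omega\big]\le\frac1k+\frac12\sum_i\pi_i\|q_i\|^2e^{-N\pi_i/(2k)}\le\frac1k+\frac{kV}N.$$

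Take the least $T$ with $N\ge k^2V$ and apply Markov's inequality. For $\epsilon\in(0,1)$, the choice $k=\lceil40/\epsilon\rceil$ and $\delta=1/20$ gives the third claim of the introduction. Under Assumption 1, the choice $k=\lceil\log^3V\rceil$ and $\delta=1/V$ gives $r(W_T)\to0$ in probability, with $O(\log^5V)$ steps and $\tilde O(V)$ samples.

No such speedup exists in expectation. At fixed $\eta_t$, the right side of (2) decreases with the batch size. Hence Theorem 4 shows that $\mathbb E\,r(W_T)\to0$ requires $V^{1/2-o(1)}$ steps for all deterministic, polynomially bounded batch sizes.

## 4. Conclusion

On the Zipf bigram model, the best step count of fixed-batch SGD depends polynomially on whether the risk is measured in expectation or in probability. In probability, it is not even monotone in the batch size.

The fast schedules mark the limits of SGD and are not proposals for practical training. Our lower bounds do not cover momentum or data-dependent learning rates. We also leave open the sharp laws for other power-law exponents and for polynomially small target risks, the regime of the $\sqrt N$ law in [1].

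## Appendix A. Scaling Table

| Batch size | Constant step [1] | Best schedule, in expectation | Best schedule, in probability |
|---|---|---|---|
| $1\le b\le m^{3/5}$ | $m$ | $m/\sqrt b$ | $m/b$ |
| $m^{3/5}\le b\le m$ | $m$ | $m/\sqrt b$ | $(mb)^{1/4}$ |
| $m\le b\le V^{O(1)}$ | $m$ | $\sqrt m$ | $\sqrt m$ |

Table 1: Steps needed to reach relative risk $1-\log m/\log V$, up to factors $V^{o(1)}$.

## Appendix B. Proofs for Preliminaries

The symbol $\pi$ without a subscript is the usual constant.

### B.1. Contracting steps

By (2), a step with root $k$ acts on a row with mean count $\mu$ as

$$\mathbb E\big[\|\Delta_{\rm new}\|^2\mid\text{past}\big]\le\chi_k(\mu)\|\Delta_{\rm old}\|^2+\frac\mu{k^2},\qquad\chi_k(\mu):=\Big(1-\frac\mu k\Big)^2+\frac\mu{k^2}.\tag{3}$$

For $d\in[0,1]$, call a group of consecutive steps *$(d,v)$-contracting* for a row if

$$\mathbb E\big[\|\Delta_{\rm end}\|^2\mid\text{past}\big]\le(1-d)\|\Delta_{\rm start}\|^2+dv.$$

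Increasing $v$ preserves this property. A concatenation of $(d_j,v)$-contracting groups is $(d,v)$-contracting with $1-d=\prod_j(1-d_j)\le e^{-\sum_jd_j}$.

**Lemma 7 (Stable steps)** *If $k\ge6$ and $\mu\le4k/3$, a step with root $k$ is $(\mu/(2k),\,2/k)$-contracting. We call such a step stable for the row.*

**Proof** With $x=\mu/k$, we have $\chi_k(\mu)=1-x(2-x-1/k)\le1-x/2$. ■

For $6\le L\le H$, let $J=\lceil\sqrt{2H/L}\rceil$. The *block* $\mathcal B(L,H)$ consists of steps with roots $L,4L,9L,\dots,J^2L$, in this order, followed by $4J$ further steps with root $J^2L$.

**Lemma 8 (Accelerated block)** *For $0<\mu\le H$, the block $\mathcal B(L,H)$ is $(d,16/L)$-contracting for some $d\ge\frac12\min\{1,\mu/L\}$.*

**Proof** If $\mu\le L$, every step is stable, and the first step supplies the bound on $d$. Suppose $L\le\mu\le H$, and let $\Pi$ be the product of the factors $\chi_k(\mu)$ over the block.

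Put $x=\mu/(J^2L)\le1/2$. Each of the last $4J$ factors is at most $1-x$, so their product is at most $e^{-4\mu/(JL)}$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$,

$$\prod_{j>J}\chi_{j^2L}(\mu)\ge\exp\Big(-\frac{4\mu}L\sum_{j>J}j^{-2}\Big)\ge e^{-4\mu/(JL)}.$$

Next, $\chi_k(\mu)=|1-\zeta/k|^2$ for $\zeta=\mu+\mathrm i\sqrt\mu$. The number $u=\sqrt{\zeta/L}$ satisfies $|u|^2\ge\mu/L$ and $|\operatorname{Im}u|\le1/(2\sqrt L)$. Euler's product for the sine gives

$$\Pi\le\prod_{j\ge1}\chi_{j^2L}(\mu)=\Big|\frac{\sin\pi u}{\pi u}\Big|^2\le\frac{\cosh^2\!\big(\pi/(2\sqrt6)\big)}{\pi^2}\cdot\frac L\mu\le\frac L{4\mu}.$$

The noise $\mu/k^2$ added at a step is multiplied by all later factors. The roots are nondecreasing, and $\chi_k(\mu)\ge1$ exactly when $k\le(\mu+1)/2$. If $k\le(\mu+1)/2$, the later factors therefore have product at most $\Pi$. Otherwise they have product at most $1$. In both cases the step contributes at most $2/k$.

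The total noise is thus at most $(2/L)(2+4/J)\le8/L$. Since $\Pi\le1/2$, we may take $d=1/2$. ■

### B.2. The mass of reset rows

If $g:\mathbb R\to[0,\infty)$ is unimodal and integrable, then

$$\Big|\sum_{j\in\mathbb Z}g(j)-\int g\Big|\le\sup g.\tag{4}$$

Indeed, each superlevel set of $g$ is an interval, and its length differs from its number of integer points by at most one.

**Lemma 9 (Reset mass)** *Under Assumption 1, for integers $1\le k\le b/4$ and an absolute constant $C$,*

$$\sum_{i=1}^V\frac1i\,\mathbb P(n_{i,t}=k)\le\frac1k+\frac{C\sqrt k}B.$$

**Proof** For real $u\ge1/z$, put $p=1/(zu)$ and

$$g(u)=\frac1u\,\mathbb P(\mathrm{Bin}(b,p)=k)=z\binom bkp^{k+1}(1-p)^{b-k}.$$

Set $g=0$ elsewhere. This function is unimodal, and

$$\int g=\binom bk\int_0^1p^{k-1}(1-p)^{b-k}\,dp=\frac1k.$$

By Stirling's formula, $g(u)=z\frac{k+1}{b+1}\mathbb P(\mathrm{Bin}(b+1,p)=k+1)\le Cz\sqrt k/b$. Now apply (4). ■

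## Appendix C. Proof of the Lower Bounds (Theorems 3 and 4)

Define

$$\Theta_{\rm prob}(\tau)=\min\{\tau+\beta,\ \max\{2\tau,4\tau-\beta\}\},\qquad\Theta_{\rm exp}(\tau)=\min\{\tau+\beta/2,\ 2\tau\}.$$

**Proposition 10 (Lower bounds in exponent form)** *Fix $\tau>0$. Under Assumption 1, every sequence of schedules with $T\le V^\tau$ satisfies, for each $\kappa>0$,*

$$\mathbb P\big(r(\hat W)\ge1-\Theta_{\rm prob}(\tau)-\kappa\big)\to1,\qquad\liminf\mathbb E\,r(\hat W)\ge1-\Theta_{\rm exp}(\tau).$$

Both functions are continuous and piecewise linear, with slopes at least one. They equal $\theta$ at $\tau=\lim\log_VT_{\rm prob}$ and $\tau=\lim\log_VT_{\rm exp}$, respectively. So Proposition 10 implies Theorems 3(b) and 4(b).

In this appendix, $\varepsilon\in(0,1/4)$ is fixed, $V$ is large, and constants may depend on $\varepsilon,\tau,\beta$. We write "whp" for "with probability tending to one". A sequence of schedules *diverges* if $r(\hat W)\to\infty$ in probability. When an alternative depends on $V$, we treat the corresponding subsequences separately. Put

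$$F(x)=\sum_t\min\{1,\gamma_tx\},\qquad\Lambda(x)=\sum_t\log(1+\gamma_tx),$$

$$P_{i,t}=\prod_{s\le t}(1-\gamma_sn_{i,s}),\qquad\hat P_i=\sum_tw_tP_{i,t}.$$

Then $F\le T$ and $F\le2\Lambda$. Unrolling (1) gives

$$\hat W_i-q_i=-\hat P_iq_i+\sum_jh_j(y_j-q_i).\tag{5}$$

The sum runs over the samples with input $i$, and the scalars $h_j$ depend only on the inputs. We will also use

$$1+\|W_{t,i}\|_1\le\prod_{s\le t}(1+\gamma_sn_{i,s}),\qquad\|\hat W_i-q_i\|^2\ge\nu-2\|\hat W_i\|_1.\tag{6}$$

The first inequality follows by induction, and the second by expanding the square.

### C.1. Short steps leave rare rows untrained

**Lemma 11** *If $bF(1)\le V^\vartheta$ for a fixed $\vartheta\ge0$, then $r(\hat W)\ge1-\vartheta-2\varepsilon$ whp.*

**Proof** Let $Z_i=\sum_t\min\{1,\gamma_t\}n_{i,t}$. If $Z_i<1$, token $i$ is absent from every batch with $\gamma_t\ge1$, and (6) gives $\|\hat W_i\|_1\le e^{Z_i}-1\le2Z_i$. Hence $\|\hat W_i-q_i\|^2\ge\nu-4Z_i$, which holds trivially when $Z_i\ge1$.

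The rows $i\ge V^{\vartheta+\varepsilon}$ have $\mathbb EZ_i\le V^{-\varepsilon}=o(\nu)$, and their total frequency is at least $1-\vartheta-\varepsilon-o(1)$. Apply Markov's inequality to the sum of $\pi_iZ_i/\nu$ over these rows. ■

### C.2. Too many long steps cause divergence

**Lemma 12 (A positive logarithmic average)** *Let $0<\rho<1/2$, and let $X$ have density $\rho x^{-1-\rho}$ on $[1,\infty)$. There is $c_\rho>0$ such that*

$$\mathbb E\log|1-uX|\ge c_\rho\log(1+u^\rho)\qquad\text{for all }u\ge0.$$

**Proof** For $u>0$, the left side equals $\rho u^\rho\int_u^\infty\log|1-y|\,y^{-1-\rho}dy$. We use the classical formula

$$\int_0^\infty\log|1-y|\,y^{-1-\rho}\,dy=\frac\pi\rho\cot\pi\rho>0.$$

The integrand is negative on $(0,2)$. So for $u\le2$, the expectation is at least $u^\rho\pi\cot\pi\rho$. For $u\ge2$, we have $|1-uX|\ge uX/2$, and the expectation is at least $\log(u/2)+1/\rho\ge\log(1+u^\rho)$. ■

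**Lemma 13 (Instability)** *There is a constant $K$ with the following property. Suppose $a,A$ satisfy*

$$\max\{V^\varepsilon,B/V\}\le a\le AV^{-\varepsilon},\qquad A\le BV^{-\varepsilon},\qquad\Lambda(a)\ge K\log V+V^{2\varepsilon}T\sqrt{a/A}.\tag{7}$$

*Then $\mathbb E\,r(\hat W)\to\infty$. If in addition*

$$F(a)/a+T\sqrt A/B\to0,\tag{8}$$

*then the schedules diverge.*

**Proof** The proof has five steps. Set $\rho=1/2-\varepsilon$, $\delta=V^{-\varepsilon/8}$ and

$$\Psi=\sum_t\log\big(1+(\gamma_ta)^\rho\big).$$

The inequality $(1+u)^\rho\le1+u^\rho$ and concavity of the logarithm give

$$\Lambda(x)\le\rho^{-1}(x/a)^\rho\,\Psi\qquad(x\ge a).\tag{9}$$

In particular, $\Psi\ge\Lambda(a)/4\ge(K/4)\log V$.

**Step 1: A large set of unstable frequencies.** Define

$$Y(x)=\sum_t\Big[\log|1-\gamma_tx|-4\delta\min\{1,\gamma_tx\}-\log(4b)\,\mathbf 1\{|1-\gamma_tx|<\delta\}\Big].$$

For $X$ as in Lemma 12, direct integration gives

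$$\mathbb E\min\{1,uX\}\le C\log(1+u^\rho),\qquad\mathbb P(|1-uX|<\delta)\le C\delta\log(1+u^\rho).$$

Since $\delta\log(4b)\to0$, Lemma 12 yields $\mathbb EY(aX)\ge(c_\rho-o(1))\Psi$.

For $x\ge1$, we have $Y(ax)\le\Lambda(ax)\le\Lambda(a)+T\log x$. Therefore

$$\mathbb E[Y(aX);\,aX>A]\le(a/A)^\rho\big(\Lambda(a)+T\log(A/a)+T/\rho\big)=o(\Psi).$$

The last estimate follows from (7), because $V^\varepsilon\le A/a\le V$ and hence $(a/A)^\rho\le V^\varepsilon\sqrt{a/A}$.

Let $c_1=c_\rho/3$ and $G=\{x\in[a,A]:Y(x)\ge c_1\Psi\}$. The rest of $[a,A]$ contributes at most $c_1\Psi$ to $\mathbb EY(aX)$. Using $Y\le\Lambda$ and (9), we get

$$c_1\Psi\le\mathbb E[Y(aX);\,aX\in G]\le\Psi\int_G\frac{dx}x.$$

Let $I=\{\lfloor B/x\rfloor:x\in G\}$. By (7), this is a set of rows with indices between $\lfloor V^\varepsilon\rfloor$ and $V$. The set $\{x:\lfloor B/x\rfloor=i\}$ has $dx/x$-measure at most $1/i$, so

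$$\sum_{i\in I}\frac1i\ge c_1.\tag{10}$$

For each $i\in I$, fix $x_i\in G$ with $\lfloor B/x_i\rfloor=i$. Then $x_i\le\mu_i\le(1+1/i)x_i$.

**Step 2: Perturbing the counts.** We claim that for $i\in I$ and any real numbers $n_t$ with $|n_t-x_i|\le\delta^2x_i$,

$$\prod_t\max\{|1-\gamma_tn_t|,\ \gamma_t/2\}\ge e^{Y(x_i)}\ge e^{c_1\Psi}.\tag{11}$$

We compare term by term, with $y=\gamma_tx_i$. If $|1-y|\ge\delta$, then $y/|1-y|\le2\min\{1,y\}/\delta$. Hence

$$|1-\gamma_tn_t|\ge|1-y|\big(1-2\delta\min\{1,y\}\big)\ge|1-y|\,e^{-4\delta\min\{1,y\}}.$$

If $|1-y|<\delta$, then $\gamma_t/2\ge1/(4x_i)\ge|1-y|/(4b)$. This proves (11).

**Step 3: Passing to the averaged output.** Let $s$ be the last step with $\gamma_s\ge1/(2bT)$. It exists, since otherwise $\Lambda(a)\le1/2$. Any product of factors $1-\gamma_tn_{i,t}$ over steps $t>s$ lies in $[1/2,1]$. Thus

$$\hat P_i=\sum_{t<s}w_tP_{i,t}+P_{i,s-1}(1-\gamma_sn_{i,s})R_i,$$

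where $R_i\ge w_T/2\ge1/(4T)$ depends only on batches after $s$.

Given all batches other than $s$, the variable $\hat P_i$ is therefore affine in $n_{i,s}$. Its slope has magnitude $\omega_i=\gamma_sR_i|P_{i,s-1}|$. Since $|P_{i,T}|\le(1+\gamma_sb)|P_{i,s-1}|$,

$$\omega_i\ge\frac{|P_{i,T}|}{12bT^2}.\tag{12}$$

**Step 4: The expected risk.** Fix $i\in I$. Its counts are independent across steps and have variance at least one. By (11) with $n_t=\mu_i$,

$$\mathbb EP_{i,T}^2\ge\prod_t\big((1-\gamma_t\mu_i)^2+\gamma_t^2\big)\ge e^{2c_1\Psi}.$$

By (5) and Step 3, $\mathbb E\,r(\hat W)\ge\pi_i\mathbb E\hat P_i^2\ge\pi_i\mathbb E\omega_i^2$. By (12), this tends to infinity when $K$ is large enough.

**Step 5: Resets cannot remove all unstable rows.** Assume (8). By Chernoff's inequality, $|n_{i,t}-x_i|\le\delta^2x_i$ for all $i\in I$ and all $t$, except with probability at most $2VTe^{-c\delta^4a}=o(1)$.

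On this event, $|1-\gamma_tn_{i,t}|<\gamma_t/2$ forces $n_{i,t}$ to equal the integer $k_t$ nearest to $1/\gamma_t$, and it forces $k_t\in[a/2,2A]$. For such steps, $1/k_t\le6\min\{1,\gamma_ta\}/a$.

Call $i\in I$ *exceptional* if $n_{i,t}=k_t$ at some step with $k_t\in[a/2,2A]$, or if $|\hat P_i|<\omega_i/2$. Given the other batches, the second condition allows at most one value of $n_{i,s}$, so it has probability at most $C/\sqrt a$. Lemma 9 now gives

$$\mathbb E\sum_{i\text{ exceptional}}\frac1i\le\frac{6F(a)}a+\frac{CT\sqrt A}B+\frac{Cz}{\sqrt a}\to0.$$

By (10) and Markov's inequality, whp some $i\in I$ is not exceptional. For this row, (11) and (12) give

$$|\hat P_i|\ge\frac{e^{c_1\Psi}}{24bT^2}\ge V^2$$

when $K$ is large enough. The coordinates of the vector in (5) sum to $-\hat P_i$, so its squared norm is at least $\hat P_i^2/V$. Hence $r(\hat W)\ge V^2/z$ whp. ■

### C.3. Schedules with few long steps

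Lemma 13 permits $\Lambda(a)$ to be logarithmic. The next lemma shows that this allowance does not change the exponent.

**Lemma 14** *Suppose $V^{3\varepsilon}\max\{1,B/V\}\le a\le B$ and $\Lambda(a)\le K'\log V$ for a constant $K'$. Then whp*

$$r(\hat W)\ge1-\log_V(B/a)-5\varepsilon.$$

**Proof** Define $\sigma_j\ge0$ by

$$\sum_j\sigma_jx^j=\sum_tw_t\prod_{s\le t}(1+\gamma_sx).$$

Then $\sigma_0=1$ and $\sum_j\sigma_ja^j\le V^{K'}$. Put $x_0=aV^{-3\varepsilon}$.

**Case 1: $\sigma_jx_0^j\le1$ for all $j$.** If $\mu_i\le x_0V^{-\varepsilon}$, then (6) gives

$$\mathbb E\|\hat W_i\|_1\le\sum_{j\ge1}\sigma_j\mu_i^j\le2V^{-\varepsilon}.$$

These rows have total frequency at least $1-\log_V(B/a)-4\varepsilon-o(1)$. We conclude by (6) and Markov's inequality, as in Lemma 11.

**Case 2: $\sigma_jx_0^j>1$ for some $j\ge1$.** We show that the schedules diverge. Let $D=\lceil K'/\varepsilon\rceil$. For $x\in[aV^{-2\varepsilon},aV^{-\varepsilon}]$,

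$$\max_j\sigma_jx^j\ge V^\varepsilon,\qquad\sum_{j>D}\sigma_j(2x)^j\le V^{K'}(2V^{-\varepsilon})^{D+1}\le1.$$

Two nonzero monomials of different degrees are within a factor $10D$ of each other only on an interval of $\log x$ of length at most $2\log(10D)$. There are boundedly many pairs of degrees up to $D$, while our range has logarithmic length $\varepsilon\log V$. So the range contains an interval $[x,2x]$ on which one monomial of degree at most $D$ exceeds each of the others by a factor $10D$.

At least $B/(4x)\ge V^\varepsilon/4$ rows have $\mu_i\in[x,2x]$, and each has $\pi_i\ge x/b$. Since $x\ge V^\varepsilon$, whp all their counts equal $(1+o(1))\mu_i$, uniformly in $i$ and $t$.

Expand $\hat P_i$ by degree in the counts. All terms of degree $j$ have the same sign, so for $j\le D$ they sum to $(-1)^j(1+o(1))\sigma_j\mu_i^j$. The higher degrees contribute at most one in absolute value. Hence $|\hat P_i|\ge V^\varepsilon/2$ for all these rows.

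Now condition on the inputs. The vectors (5) are then independent across rows. Since $\|y_j-q_i\|^2\le2$ and $\mathbb E\|y_j-q_i\|^2=1-\nu\ge1/2$,

$$\mathbb E\|\hat W_i-q_i\|^4\le C\Big(\nu\hat P_i^2+\sum_jh_j^2\Big)^2\le C'\big(\mathbb E\|\hat W_i-q_i\|^2\big)^2.$$

By the Paley–Zygmund inequality, each row satisfies $\|\hat W_i-q_i\|^2\ge\nu\hat P_i^2/2$ with probability bounded away from zero. So whp a constant fraction of the rows do, and $r(\hat W)\ge cV^{2\varepsilon}/z\to\infty$. ■

### C.4. Proof of Proposition 10

We may assume that the relevant value of $\Theta$ is below one. Take $\varepsilon$ small in terms of $\tau$ and $\beta$. Each bound below loses $O(\varepsilon)$, and $\varepsilon$ is arbitrary.

**Step 1: Small batches.** Lemma 11 and $F(1)\le T$ give $r(\hat W)\ge1-\tau-\beta-3\varepsilon$ whp. This proves the bound in probability for $\beta\le3\tau/2$, and the bound in expectation for $\beta=0$.

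**Step 2: Choosing a scale at which resets are rare.** Let $\beta>3\tau/2$ and

$$A=V^{-\varepsilon}\min\{B,\ B^2V^{-2\tau}\}.$$

Then $T\sqrt A/B\to0$ and $T\le AV^{-2\varepsilon}$. Suppose that $a_0$ satisfies

$$\max\{V^{2\varepsilon},\ B/V,\ V^{2\tau+8\varepsilon}/A\}\le a_0\le AV^{-\varepsilon}.\tag{13}$$

We claim that either the schedules diverge or

$$F(a_0)\le a_0V^{-\varepsilon}.\tag{14}$$

Suppose (14) fails. The continuous function $F(x)/x$ is at most $V^{-\varepsilon}$ at $x=AV^{-\varepsilon}$, because $F\le T$. So $F(a)=aV^{-\varepsilon}$ for some $a\in[a_0,AV^{-\varepsilon}]$, and (8) holds for this $a$. By (13),

$$\Lambda(a)\ge\tfrac12aV^{-\varepsilon}\ge\tfrac12V^\varepsilon,\qquad V^{2\varepsilon}T\sqrt{a/A}\le aV^{-2\varepsilon}.$$

Thus (7) also holds, and Lemma 13 proves the claim.

**Step 3: The range $3\tau/2<\beta\le2\tau$, in probability.** Here $\beta\le4\tau-\beta=\Theta_{\rm prob}(\tau)<1$. The choice

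$$a_0=V^{2\tau+8\varepsilon}/A=V^{4\tau-2\beta+9\varepsilon+o(1)}$$

satisfies (13). Unless the schedules diverge, (14) gives $bF(1)\le bF(a_0)\le V^{4\tau-\beta+9\varepsilon}$. Apply Lemma 11.

**Step 4: The range $\beta>2\tau$.** Both values of $\Theta$ equal $2\tau<1$, and $A=BV^{-\varepsilon}$. The choice $a_0=AV^{-2\tau-4\varepsilon}$ satisfies (13) and $V^{2\varepsilon}T\sqrt{a_0/A}\le1$.

Unless the schedules diverge, (14) holds, and it gives (8) at $a=a_0$. Lemma 13 then shows that either the schedules diverge or $\Lambda(a_0)\le(K+1)\log V$. In the latter case, Lemma 14 gives $r(\hat W)\ge1-2\tau-10\varepsilon$ whp. The bound in expectation follows because $r\ge0$.

**Step 5: The range $0<\beta\le2\tau$, in expectation.** Here $\beta\le\tau+\beta/2<1$. Apply the first part of Lemma 13 with $a=V^\varepsilon$ and $A=BV^{-\varepsilon}$. Either $\mathbb E\,r(\hat W)\to\infty$ or

$$bF(1)\le2b\Lambda(a)\le V^{\tau+\beta/2+5\varepsilon}.$$

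In the latter case, Lemma 11 completes the proof. ■

## Appendix D. Proof of the Upper Bounds (Theorems 3 and 4)

Let $\ell=\lceil\log^3V\rceil$, so that $1/\ell=o(\nu)$. Every root below is at least $\ell$. So all stable steps, and all blocks within their range, contract with $v=16/\ell$.

### D.1. Proof of Theorem 4(a)

Let $L=\max\{\ell,B/m\}$ and $H=\max\{L,B\}$. Repeat the block $\mathcal B(L,H)$ a total of $\lceil\ell Lm/B\rceil$ times. Lemma 8 applies to every row.

For $i\le m$, the contraction parameters sum to at least $\ell/2$, so the final mean-square error is $O(1/\ell)$. For $i>m$, it is at most $\nu+16/\ell$. Hence

$$\mathbb E\,r(W_T)\le\sum_{i>m}\pi_i+O\Big(\frac1{\ell\nu}\Big)=1-\theta+o(1).$$

The number of steps is $O\big(\ell(Lm/B)(1+\sqrt{B/L})\big)=\tilde O(m/\sqrt b+\sqrt m)$. ■

### D.2. Proof of Theorem 3(a)

We first construct a schedule of length $\tilde O(T_{\rm prob})$ and an event $\Omega$ such that

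$$\mathbb P(\Omega)\to1,\qquad\mathbb E[r(W_T)\mathbf 1_\Omega]\le1-\theta+o(1).\tag{15}$$

If $b\ge m$, then $T_{\rm exp}\le2T_{\rm prob}$, and the schedule of Appendix D.1 suffices. So assume $b<m$ in Steps 1 and 2.

**Step 1: The schedule.** Put

$$M=\lceil\ell^2m/B\rceil\ge\ell^2,\qquad H=\max\{M,\ B/\sqrt M\}.$$

Run four phases.

1. Take $M$ steps with root $\ell$.
2. For $k=\ell,\ell+1,\dots,2M$, take $\ell$ steps with root $k$.
3. Repeat the block $\mathcal B(M,H)$ a total of $\ell^2M$ times.
4. For each $i$ with $\mu_i>H$, in increasing order of $\mu_i$, take $\lceil\ell\sqrt{\mu_i}\rceil$ steps with root $\lfloor(b+1)\pi_i\rfloor$. This root is a mode of $n_{i,t}$.

Since $\sum_{i<B/H}\sqrt{B/i}\le2B/\sqrt H$, the total length is

$$\tilde O\big(\sqrt{MH}+B/\sqrt H\big)=\tilde O\big(M+B^{1/2}M^{1/4}\big)=\tilde O\big(m/b+(mb)^{1/4}\big).$$

**Step 2: Four classes of rows.** A reset at root $k$ leaves conditional mean-square error at most $1/k$. Later batches are independent of it, so we can condition on the time of a reset and apply Lemma 7 from then on.

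*Rows with $\mu_i\le4\ell/3$.* Every step is stable, so the final mean-square error is at most $\nu+16/\ell$. If also $i\le m$, the contraction parameters of phase 1 sum to $M\mu_i/(2\ell)\ge\ell/2$, and the error is $O(1/\ell)$.

*Rows with $4\ell/3<\mu_i\le M$.* By Chebyshev's inequality, the count lies in $[3\mu_i/4,5\mu_i/4]$ with probability at least $1/2$. Each integer in this interval serves as a root $\ell$ times in phase 2. So the row is reset at one of these steps, except with probability at most $e^{-\ell/2}$. All steps after the first such reset are stable, and the error stays $O(1/\ell)$.

*Rows with $M<\mu_i\le H$.* The first two phases have at most $3\ell M$ steps. By (3), each step multiplies $1+\mathbb E\|\Delta\|^2$ by at most $(1+\mu_i)^2\le V^3$. By Lemma 8, the mean-square error after phase 3 is at most

$$2V^{9\ell M}e^{-\ell^2M/2}+16/M=O(1/\ell).$$

Phase 4 is stable for these rows.

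*Rows with $\mu_i>H$.* By Chebyshev's inequality, at most $5\sqrt{\mu_i}$ values of the count carry probability at least $3/4$. The mode therefore has probability at least $1/(7\sqrt{\mu_i})$. So the row is reset during its own part of phase 4, except with probability at most $e^{-\ell/7}$. All later steps are stable, and the error stays $O(1/\ell)$.

Let $\Omega$ be the event that all rows in the second and fourth classes are reset as described. Then $\mathbb P(\Omega^c)\le Ve^{-\ell/7}$. Summing the row bounds proves (15).

**Step 3: Convergence in probability.** Let $U=r(W_T)\mathbf 1_\Omega-(1-\theta)$. The schedule has length $\tilde O(T_{\rm prob})$. So Proposition 10 and the continuity of $\Theta_{\rm prob}$ show that the negative part $U_-$ tends to zero in probability. Since $U_-\le1$, we also have $\mathbb EU_-\to0$. By (15), $\mathbb EU_+=\mathbb EU+\mathbb EU_-\le o(1)$. Hence $r(W_T)\to1-\theta$ in probability. ■

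## Appendix E. Proofs for Critical Batch Size and Batch Decay

### E.1. Proof of Corollary 5

By Theorem 3, the least sample budget in probability has exponent

$$\max\Big\{\theta,\ \beta+\min\Big\{\frac{\theta+\beta}4,\frac\theta2\Big\}\Big\}.$$

This equals $\theta$ exactly when $\beta\le3\theta/5$. By Theorem 4, the exponent in expectation is $\max\{\theta+\beta/2,\ \beta+\theta/2\}$. This equals $\theta$ exactly when $\beta=0$. ■

### E.2. Proof of Theorem 6

The bound on $T$ follows from $N\ge b_1\ge\frac12e^{(T-1)/S}$. Every step has root $k$. Fix a row with frequency $p=\pi_i$.

If $b_1p\le4k/3$, every step is stable. Lemma 7 then gives final mean-square error at most $\|q_i\|^2e^{-Np/(2k)}+2/k$.

Suppose $b_1p>4k/3$, and let $f(j)=\mathbb P(\mathrm{Bin}(j,p)=k)$. This sequence is unimodal in $j$. Moreover, $kf(j)/j$ is the probability that the $k$th occurrence of the token is sample number $j$. That waiting time has mean $k/p$, so Markov's inequality gives

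$$\sum_{j\le4k/(3p)}\frac{f(j)}j\ge\frac1{4k}.$$

Set $g(u)=f(\lfloor e^{u/S}\rfloor)$ when $u\ge0$ and $\lfloor e^{u/S}\rfloor\le4k/(3p)$, and set $g(u)=0$ otherwise. Then $g$ is unimodal, and its sum over the integers is the sum of the reset probabilities over the stable steps. By (4), this sum is at least

$$S\sum_{j\le4k/(3p)}f(j)\log\Big(1+\frac1j\Big)-1\ge\frac S{8k}-1=\log\frac V\delta.$$

So the row is reset at a stable step, except with probability at most $\delta/V$. The batch sizes are nonincreasing, so all later steps are stable too. After the first such reset, the conditional mean-square error stays at most $2/k$.

Let $\Omega$ be the event that every row with $b_1\pi_i>4k/3$ has such a reset. Then $\mathbb P(\Omega)\ge1-\delta$. Summing the row bounds with weights $\pi_i/2$ proves the first inequality of the theorem. The second follows from $pe^{-Np/(2k)}\le2k/N$. ■
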